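# Polynomial Sieves for Treatment Effects with Unbounded Covariates: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a polynomial sieve for the propensity score, such as the Hermite sieve, removes confounding by unbounded covariates. The answer depends on the ratio $k/R$, where $k$ is the degree, $K$ is the number of terms, and $R$ is the size of the $K$-th most extreme observation. For a class of covariate laws ranging from the normal to the Cauchy, the propensity score residual estimator is consistent if and only if Krein's integral diverges or $k/R\to\infty$. With $d$ covariates of tail index $\alpha$ and nuisance functions of smoothness $s$, a suitable degree makes the estimator efficient when $d/(2s)+d/\alpha<1$. When this sum exceeds one, no admissible degree makes it uniformly root-$N$ consistent. Corresponding results hold for single-index propensity scores, where the choice $k=N^{1/5}$ is consistent exactly when $\alpha>4$. The proofs rest on direct and converse approximation theorems for polynomials on a random sample and need no condition on the Gram matrix.

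## 1. Introduction

Studies of treatment effects often guard against misspecification by adding powers of the covariates to the propensity score model. Most of the theory behind this practice assumes bounded covariates, although many economic variables have long tails.

The usual analysis of a series estimator has two steps. It bounds the population distance from the unknown function to the sieve, and it shows that the sample Gram matrix is close to its expectation (Newey, 1997; Hirano, Imbens and Ridder, 2003; Belloni et al., 2015). Donald and Newey (1994) and Cattaneo, Jansson and Newey (2018) avoid the second step in the partially linear model but keep the first. Unbounded covariates have been handled through weighted norms (Chen, Hong and Tarozzi, 2008) or by restricting the fit to an expanding set (Chen and Christensen, 2015).

Huang, Gao and Oka (2022), building on Dong, Gao and Peng (2019), propose an untrimmed fit. They estimate a single-index propensity score by a logit in Hermite polynomials and regress the outcome on the residual. Their aim is root-$N$ inference with an unbounded link and unrestricted covariates, and their simulations include Cauchy designs.

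The usual analysis cannot reach this aim. With Cauchy covariates no nonconstant polynomial is square integrable. Even for a standard normal index, the orthonormal Hermite polynomial $h_k$ has $\mathbb E h_k^4\ge\binom{2k}{k}$. Assumption 4 of that paper then forces $k=O(\log N)$, whereas its Assumption 3(c) needs $k$ to grow like a power of $N$.

In this paper we characterize when such estimators work. A fitted polynomial only has to behave well at the sample points, and it can spend a fraction of its $K$ coefficients on interpolating the most extreme ones. It then acts like a polynomial of degree $k$ on a ball of radius $R$, and resolves frequencies up to $\rho=k/R$. We prove this together with a converse, and obtain three results.

1. **Consistency.** With exponential or lighter tails, the degree may grow arbitrarily slowly. With tails heavy enough that Krein's integral converges, consistency holds if and only if $\rho\to\infty$.
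2. **Efficiency.** Root-$N$ inference is governed by the sum $d/(2s)+d/\alpha$. In particular, no finite smoothness suffices when $\alpha\le d$. We also find the best attainable rate, up to logarithms.
3. **Single index.** Given a root-$N$ estimate of the index, the threshold holds with $d$ replaced by one, for degrees up to $\sqrt N$.

The paper also connects to weighted polynomial approximation. For a fixed weight, the density of polynomials and the rate of approximation are classical topics (Carleson, 1951; Koosis, 1988; Lubinsky, 2007). Koehler and Wu (2025) give recent rates under Carleman's condition. Those results concern the population, and the sample behaves differently. For normal covariates the population resolution is $\sqrt k$, while the sample resolution is $k$ up to a logarithm. For Student covariates polynomials fail in the population and still succeed on the sample.

Several ingredients are borrowed. The interpolation of sparse nodes by extremal polynomials is known from Rakhmanov (1996). Our converse adapts the Poisson integral argument of Bernstein's approximation problem. The product form of the bias goes back to Donald and Newey (1994), and the likelihood inequality follows Wong and Shen (1995).

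Section 2 defines the parameter and Section 3 the estimators. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Appendix A proves the theorems, Appendix B collects preliminary results, and Appendix C proves the two approximation lemmas.

## 2. Model and Identification

### 2.1 Setup

Let $D\in\{0,1\}$ be the treatment, $Y(0),Y(1)\in[-1,1]$ the potential outcomes, and $X\in\mathbb R^d$ the covariates, with $d$ fixed. We observe $N$ independent copies of $(Y,D,X)$, where $Y=Y(D)$. With $\Lambda$ the logistic function, write
$$
\pi(x)=\Pr(D=1\mid X=x)=\Lambda(g_0(x)),\qquad m(x)=\mathbb E[Y\mid X=x],\qquad V=D-\pi(X).
$$
The log-odds $g_0$ is finite but may be unbounded, so $\pi$ may approach zero or one. In the *single-index model*, $g_0(x)=\gamma_0(\theta_0'x)$ for a unit vector $\theta_0$.

We write $\mathbb P_N$ for the sample average and $\|h\|_N^2=\mathbb P_Nh^2$. The seminorm $|h|_s$ is the largest Hölder constant, with exponent $s-\lceil s\rceil+1$, of the derivatives of $h$ of order $\lceil s\rceil-1$. It does not require $h$ to be bounded. Constants $c,C>0$ do not depend on $N$ or $k$, and "w.p.a.1" means with probability approaching one.

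### 2.2 Identification of the Treatment Effect

We assume that $(Y(0),Y(1))$ is independent of $D$ given $X$. Our main target is the variance-weighted average treatment effect of Angrist (1998),
$$
\beta=\frac{\mathbb E[\pi(X)\{1-\pi(X)\}\{Y(1)-Y(0)\}]}{\mathbb E[\pi(X)\{1-\pi(X)\}]}=\frac{\mathbb E[VY]}{\mathbb E[V^2]}.
$$
The second equality follows by conditioning on $X$. Proposition 1 treats the unweighted effect.

## 3. Estimation

We consider two sieves $\mathcal S_k$.

- The *full sieve* contains all polynomials in $x$ of degree at most $k$. We set $K=\binom{k+d}{d}$.
- The *single-index sieve* contains all functions $p(\theta'x)$ with $|\theta|=1$ and $\deg p\le k$. We set $K=k+1$. Whenever this sieve is used, the single-index model is assumed.

The choice of polynomial basis does not affect the fit.

**Algorithm 1.**

(i) Let $\hat g$ maximize $\ell_N(g)=\mathbb P_N[Dg(X)-\log(1+e^{g(X)})]$ over $\mathcal S_k$, and set $\hat\pi=\Lambda(\hat g)$.

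(ii) Compute $\hat\beta=\mathbb P_N[(D-\hat\pi)Y]\,/\,\mathbb P_N(D-\hat\pi)^2$.

Step (ii) is the residual regression of Lee (2018). With the single-index sieve, $\hat\beta$ is the weighted estimator of Huang, Gao and Oka (2022). With the full sieve, step (i) is the series logit of Hirano, Imbens and Ridder (2003). We also study the *plug-in version*, which fixes $\theta$ at a preliminary estimate $\tilde\theta$ and maximizes over $p$.

The maximizer exists w.p.a.1 by Lemma B.1. It satisfies
$$
\mathbb P_N[(D-\hat\pi)\,q]=0 \tag{1}
$$
for every polynomial $q$ of degree at most $k$ in $X$ or, for the single-index sieve, in the fitted index.

## 4. Asymptotic Properties

**Assumption 1.** $X$ has a fixed density $f$ with $L^{-1}e^{-Q(|x|)}\le f(x)\le Le^{-Q(|x|)}$ for some $L$. The function $Q:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $Q(e^u)$ is convex in $u$.

**Assumption 2.** $k\to\infty$ and $\varepsilon_N:=K\log N/N\to0$.

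The convexity in Assumption 1 is the classical regularity condition of weighted approximation. It covers normal, exponential, Weibull, lognormal and Student tails. No smoothness of $f$ is needed. The fit is affine invariant, so it is enough that the assumption holds after an unknown affine transformation.

Put $n(r)=Nr^de^{-Q(r)}$. Since $\log n(e^u)$ is concave and $f$ is integrable, there are constants $a>0$ and $r_0\ge1$ with
$$
n(\lambda r)\le\lambda^{-a}n(r)\qquad(r\ge r_0,\ \lambda\ge1). \tag{2}
$$
For large $N$, let $R\ge r_0$ solve $n(R)=K$. Then $R\to\infty$, and up to constant factors $R$ is the $K$-th largest of $|X_1|,\dots,|X_N|$. Define
$$
\rho=\frac kR,\qquad I(r)=\int_1^r\frac{Q(t)}{t^2}\,dt,\qquad \bar\rho=1+\rho+I(R).
$$
The quantity $I(\infty)$ is Krein's integral. We have $\bar\rho\asymp1+\rho$ if $I(\infty)<\infty$. The same holds for every $Q$ once $\rho\ge\log N$, because $I(R)\le Q(R)\le C\log N$.

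The first lemma shows that the sieve resolves frequency $\rho$ at all sample points at once.

**Lemma 1.** *Let Assumptions 1 and 2 hold and fix $s>0$. There are constants $A$ and $C$ such that the following hold w.p.a.1.*

*(a) Full sieve. For each $j$ with $|X_j|>2AR$ there is $q_j\in\mathcal S_k$ that equals one at $X_j$, vanishes at every other $X_i$ with $|X_i|>AR$, and satisfies $|q_j(x)|\le(AR/|X_j|)^{k/4}$ for $|x|\le AR$.*

*(b) Full sieve. For every $h:\mathbb R^d\to\mathbb R$ there is $p\in\mathcal S_k$ with $\max_i|h(X_i)-p(X_i)|\le C|h|_s\rho^{-s}$.*

*(c) Single-index sieve. For every unit vector $\theta$ and every $h:\mathbb R\to\mathbb R$ there is $p$ of degree at most $k$ with $\max_i|h(\theta'X_i)-p(\theta'X_i)|\le C|h|_s\rho^{-s}$.*

The second lemma is the converse. Near the center of the data, any member of the sieve with a bounded average loss has effective degree $O(\bar\rho)$.

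**Lemma 2.** *Let Assumptions 1 and 2 hold and let $|g_0|\le1$. For either sieve, w.p.a.1, every $g\in\mathcal S_k$ with $\ell_N(g)\ge-1$ satisfies*
$$
\sup_{|x|\le1}|g_{(j)}(x)|\le e^{C\bar\rho}\,2^{-j}\qquad\text{for all }j\ge0,
$$
*where $g_{(j)}$ is the homogeneous part of $g$ of degree $j$.*

We can now state the main results.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For either sieve, the following are equivalent.*

*(a) $\|\hat\pi-\pi\|_N\to_p0$ under every law with covariate density $f$.*

*(b) $\hat\beta\to_p\beta$ under every such law.*

*(c) $I(\infty)=\infty$ or $k/R\to\infty$.*

*If (c) fails, then (a) and (b) fail under a fixed law with a bounded analytic link and no treatment effect.*

For rates, fix $B\ge6$. Let $\mathcal P_s$ be the set of laws with covariate density $f$ such that $|g_0|_s\le B$, $|m|_s\le B$ and $\mathbb EV^2\ge1/B$. In what follows the law may vary with $N$. Put
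$$
\delta_N=\rho^{-2s}+\varepsilon_N,\qquad \psi=\frac{V\{Y-m(X)-\beta V\}}{\mathbb EV^2}.
$$
Here $\psi$ is the efficient influence function for $\beta$ (Crump et al., 2006).

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) Uniformly over $\mathcal P_s$, $\|\hat\pi-\pi\|_N^2=O_p(\delta_N)$ for either sieve. For the full sieve, if $\delta_N\to0$, then*
$$
\hat\beta-\beta=\mathbb P_N\psi+O_p(\delta_N).
$$

*(b) There are laws $P_1,P_2,\ldots\in\mathcal P_s$, each with a bounded analytic single-index link and no treatment effect, with the following property. If $j=j_N\ge C\bar\rho$, then under $P_j$, w.p.a.1,*
$$
\|\hat\pi-\pi\|_N^2\ge cj^{-2s}\qquad\text{and}\qquad|\hat\beta-\beta|\ge cj^{-2s}-C\varepsilon_N .
$$
*This holds for both sieves and for the plug-in version with any $\tilde\theta$. It uses only the lower bound on $f$.*

*(c) For the full sieve with $k\ge\log^2N$, there are laws in $\mathcal P_s$ under which $|\hat\beta-\beta|\ge\Pr(|X|>3AR)-N^{-2}$ w.p.a.1.*

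Part (b) is confounding that the sieve cannot resolve. Part (c) arises because the fit reproduces the treatment status of extreme units, which then receive almost no weight. The two errors move in opposite directions as $k$ grows.

We say that $X$ has *tail index* $\alpha>0$ if Assumption 1 holds with $Q(r)=(d+\alpha)\log_+r$. An example is the multivariate Student law with $\alpha$ degrees of freedom.

**Corollary 1.** *Let $X$ have tail index $\alpha$, use the full sieve, and put $\eta=\{1+d/(2s)+d/\alpha\}^{-1}$.*

*(a) If $d/(2s)+d/\alpha<1$, then $K\asymp\sqrt N/\log^2N$ gives $\hat\beta-\beta=\mathbb P_N\psi+o_p(N^{-1/2})$ uniformly over $\mathcal P_s$.*

*(b) If $d/(2s)+d/\alpha>1$, so that $\eta<1/2$, then for every degree sequence satisfying Assumption 2 there are laws in $\mathcal P_s$ with $|\hat\beta-\beta|\ge cN^{-\eta}/\log N$ w.p.a.1. The choice $K\asymp N^{1-\eta}$ gives error $O_p(N^{-\eta}\log N)$ uniformly over $\mathcal P_s$.*

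The degree in part (a) requires no knowledge of $s$ or $\alpha$. If all moments of $X$ are finite, then $R=N^{o(1)}$, and the same degree gives efficiency whenever $s>d/2$.

**Remark 1.** For the full sieve, Theorems 1 and 2 and Corollary 1 also hold if step (i) is least squares, with $g_0$ read as $\pi$. In that case $\hat\beta$ is the OLS coefficient on $D$ in a regression with polynomial controls. Appendix A lists the changes to the proofs.

We turn to an estimated index. The outcome regression need not have a single-index form. Write $T=\theta_0'X$ and $m_\theta(t)=\mathbb E[Y\mid\theta'X=t]$.

**Assumption 3.**

(a) $\mathbb E|X|<\infty$, $\mathbb EV^2\ge1/B$ and $s>1$. The quantities $\|\gamma_0'\|_\infty$, $\|m_{\theta_0}'\|_\infty$, $|\gamma_0|_s$ and $|m_{\theta_0}|_s$ are at most $B$.

(b) $\mathbb E[(m_\theta-m_{\theta_0})^2(\theta'X)]\le C|\theta-\theta_0|$ for all unit vectors $\theta$.

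(c) $\tilde\theta-\theta_0=O_p(N^{-1/2})$, and $\tilde\theta$ takes values in a nonrandom set of at most $N^C$ unit vectors.

Part (b) follows from (a) if $m(X)$ is a function of $T$. The second half of (c) is met by rounding to precision $1/N$. The single-index model continues to hold on any fixed ball. Hence the estimators of Ichimura (1993) or Klein and Spady (1993), under their local regularity conditions, can supply $\tilde\theta$ whatever the tails.

**Theorem 3.** *Use the plug-in version, and let Assumptions 1 and 2 hold.*

*(a) Under Assumption 3, if $\delta_N=o(N^{-1/2})$, then*
$$
\hat\beta-\beta=\frac{\mathbb P_N[V\{Y-m_{\theta_0}(T)-\beta V\}]-\Gamma'(\tilde\theta-\theta_0)}{\mathbb EV^2}+o_p(N^{-1/2}),
$$
*where $\Gamma=\mathbb E[\pi(1-\pi)\gamma_0'(T)\{Y-m_{\theta_0}(T)\}X]$. With tail index $\alpha$, the choice $k\asymp\sqrt N/\log^2N$ satisfies the condition on $\delta_N$ whenever $1/(2s)+1/\alpha<1$.*

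*(b) If $X$ has tail index $\alpha$, $1/(2s)+1/\alpha>1$ and $k\le\sqrt N$, then $\sqrt N|\hat\beta-\beta|\to_p\infty$ along a sequence of the laws $P_j$. This also holds when the index is estimated jointly with the link.*

When $s>1$ and $\alpha>1$, the laws $P_j$ satisfy Assumption 3(a) and (b) uniformly. Under part (a), $\hat\beta$ is asymptotically linear whenever $\tilde\theta$ is. The first stage affects the variance even when $\theta_0$ is known, since it centers $Y$ at $m_{\theta_0}(T)$. This centering is absent from the variance in Theorem 1 of Huang, Gao and Oka (2022).

The same rate condition gives efficient estimation of the unweighted effect. Write $\mu_b(x)=\mathbb E[Y(b)\mid X=x]$.

**Proposition 1.** *Let Assumptions 1 and 2 hold and use the full sieve. Suppose that $\pi\in[\kappa,1-\kappa]$ for a known $\kappa>0$, and that $|g_0|_s,|\mu_0|_s,|\mu_1|_s\le B$. Clip $\hat\pi$ to $[\kappa,1-\kappa]$, and estimate $\mu_b$ by polynomial least squares in arm $b$, clipped to $[-1,1]$. If $\delta_N=o(N^{-1/2})$, the cross-fitted augmented inverse probability weighted estimator of $\mathbb E[Y(1)-Y(0)]$ attains the bound of Hahn (1998).*

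## 5. Examples

The table evaluates Theorem 1 for the common tails, under Assumption 2.

| Tail | $Q(r)$ | Order of $R$ | Condition for consistency |
|---|---|---|---|
| Normal, exponential | $r^b$, $b\ge1$ | $\log^{1/b}(N/K)$ | none |
| Heavy Weibull | $r^b$, $b<1$ | $\log^{1/b}(N/K)$ | $k/\log^{1/b}N\to\infty$ |
| Lognormal type | $(\log_+r)^2$ | $\exp\sqrt{\log(N/K)}$ | $\log k-\sqrt{\log N}\to\infty$ |
| Student, Cauchy | $(d+\alpha)\log_+r$ | $(N/K)^{1/\alpha}$ | $k^\alpha K/N\to\infty$ |

Huang, Gao and Oka (2022) simulate with $k=\lfloor N^{1/5}\rfloor$. Under tail index $\alpha$, this choice is consistent if and only if $\alpha>4$. If $\alpha\le1$, no degree $k=O(\sqrt N)$ is consistent.

Their design with two independent Cauchy covariates satisfies the lower bound in Assumption 1 with $\alpha=2$. By Theorem 2(b), the estimator with $k=\lfloor N^{1/5}\rfloor$ is inconsistent on that design for some bounded analytic link.

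Hirano, Imbens and Ridder (2003) assume compact support and take $K=N^\nu$ with $\nu<1/9$. With that many terms, the series logit is inconsistent for some analytic propensity score whenever $\alpha\le8d$.

## 6. Conclusion

A polynomial sieve can be used on unbounded covariates without trimming, but its resolution is $k/R$. Light tails cost only a logarithm. Heavy tails impose a lower bound on the degree, and beyond an explicit threshold they rule out uniform root-$N$ inference.

Our lower bounds concern these polynomial estimators and are not information bounds. We have not treated the boundary $d/(2s)+d/\alpha=1$, one-sided tails, or unclipped inverse weighting. For the jointly estimated index we prove the consistency criterion, the propensity score rate and the lower bounds, but not asymptotic normality.

## Appendix A: Proofs of the Theorems

Facts (F1)–(F5) and Lemma B.1 are stated in Appendix B.

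**Proof of Theorem 2.**

(a) By Lemma 1, w.p.a.1 there is $p\in\mathcal S_k$, depending on the data only through the covariates, that is within $C\rho^{-s}$ of $g_0$ at every $X_i$. The second derivative of the log-likelihood in $g$ lies in $[-1/4,0]$. Hence
$$
\ell_N(g_0)-\ell_N(\hat g)\le\ell_N(g_0)-\ell_N(p)\le\mathbb P_N[V(g_0-p)]+\tfrac18\|g_0-p\|_N^2=O_p(\rho^{-s}N^{-1/2}+\rho^{-2s}).
$$
Lemma B.1(b) now gives $\|\hat\pi-\pi\|_N^2=O_p(\delta_N)$.

For the full sieve, let $q$ approximate $m$ in the same way. By (1),
$$
\mathbb P_N[(D-\hat\pi)Y]=\mathbb P_N[V(Y-m)]+\mathbb P_N[(\pi-\hat\pi)(Y-m)]+\mathbb P_N[V(m-q)]+\mathbb P_N[(\pi-\hat\pi)(m-q)].
$$
The second term is $O_p(\delta_N)$ by Lemma B.1(c). So is the third, by its conditional variance, and the fourth, by Cauchy–Schwarz. Lemma B.1(c) also gives
$$
\mathbb P_N(D-\hat\pi)^2=\mathbb P_NV^2+O_p(\|\hat\pi-\pi\|_N^2+\varepsilon_N). \tag{A.1}
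$$
Taking the ratio proves the expansion, since $1/N\le\delta_N$.

(b) Let $\omega\asymp j$ be the frequency for which $[0,d^{-1/2}]$ holds exactly $2j$ periods of $\cos\omega t$. Define $P_j$ by
$$
g_0(x)=c_0\sin x_1+\tau\cos\omega x_1,\qquad \tau=c_0\omega^{-s},\qquad Y(0)=Y(1)=g_0(X).
$$
For a small constant $c_0$ we have $|g_0|\le1$ and $P_j\in\mathcal P_s$. Clearly $\beta=0$.

Since $\ell_N(\hat g)\ge\ell_N(0)>-1$, Lemma 2 applies to $\hat g$. On the unit ball, $\hat g-c_0\sin x_1$ is therefore within $Ce^{C\bar\rho}2^{-j}$ of its Taylor polynomial $q$ of degree $j$. This distance is less than $\tau/4$ once $j$ exceeds a large multiple of $\bar\rho$.

Consider any segment that crosses the cube $[0,d^{-1/2}]^d$ parallel to the first axis. On it, $q$ changes sign at most $j$ times, so $q$ has no sign change in at least $j$ of the $2j$ periods. On a third of each such period, $|q-\tau\cos\omega x_1|\ge\tau/2$. Thus $|\hat g-g_0|>\tau/4$ on a set of $X$-probability at least $c$.

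By (F1) and (F2), this set contains a fraction at least $c/2$ of the sample w.p.a.1. As $g_0$ is bounded, $\|\hat\pi-\pi\|_N^2\ge c\tau^2$. Now use (1), the concavity of $\ell_N$, and Lemma B.1(b) in turn:
$$
\mathbb P_N[(D-\hat\pi)Y]=\mathbb P_N[(D-\hat\pi)(g_0-\hat g)]\ge\ell_N(g_0)-\ell_N(\hat g)\ge c\tau^2-C\varepsilon_N .
$$
The denominator of $\hat\beta$ is at most one, which proves (b).

(c) Take $\pi=1/2$ and $Y=(D-1/2)\chi(X)$, where $\chi\in[0,1]$ is smooth, vanishes for $|x|\le2AR$, and equals one for $|x|>3AR$. Then $g_0=m=0$ and $\beta=\mathbb E\chi(X)$.

Apply (1) to the polynomial $q_j$ of Lemma 1(a). This gives $|D_j-\hat\pi(X_j)|\le N2^{-k/4}$ whenever $|X_j|>2AR$. By Lemma B.1(b), $\|\hat\pi-\pi\|_N\to_p0$, so the denominator of $\hat\beta$ tends to $1/4$. Hence $|\hat\beta|\le CN2^{-k/4}\le N^{-2}$ w.p.a.1. ∎

**Proof of Theorem 1.** Statement (a) implies (b) by Cauchy–Schwarz and the law of large numbers. If (c) fails, $\bar\rho$ is bounded along a subsequence. Theorem 2(b) with a large fixed $j$ then shows that (a) and (b) fail.

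Suppose that (c) holds, and fix $\epsilon>0$. The log-likelihood is 1-Lipschitz in $g$. By truncating $g_0$ and then approximating in $L^1$, we find a bounded Lipschitz $g_1$ with $\mathbb E[\ell_N(g_0)-\ell_N(g_1)]<\epsilon$. In the single-index model, take $g_1$ to be a function of $\theta_0'x$. By Lemma B.1(b), it suffices to find $p\in\mathcal S_k$ with $\|g_1-p\|_N<\epsilon$ w.p.a.1.

If $\rho\to\infty$, Lemma 1 with $s=1$ provides $p$.

If $I(\infty)=\infty$, convexity gives $Q(r)/\log r\to\infty$, so $\mathbb Ee^{Q(|X|)/2}<\infty$. Apply (F5) with $W(t)=e^{Q(|t|)/4}$. For each unit vector $\theta$, every bounded continuous function of $\theta'X$ is then an $L^2$ limit of polynomials in $\theta'X$. Such functions include all sines and cosines of linear forms, so their span over $\theta$ is dense in $L^2$. For either sieve there is thus a fixed polynomial $p$ of the required form with $\mathbb E(g_1-p)^2<\epsilon^2$. It lies in $\mathcal S_k$ for large $N$. ∎

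**Proof of Corollary 1.** Here $I(\infty)<\infty$ and $\rho\asymp K^{1/d}(K/N)^{1/\alpha}$. Both upper bounds follow by substitution in Theorem 2(a).

For the lower bound, fix a small $c_1>0$. If $K\ge c_1N^{1-\eta}/\log N$, Theorem 2(c) gives an error of at least $cK/N$. Otherwise $\bar\rho\le CN^{\eta/(2s)}$ and $\varepsilon_N\le c_1N^{-\eta}$, and Theorem 2(b) gives an error of at least $cN^{-\eta}$. ∎

**Proof of Theorem 3.**

(a) We first record a Taylor expansion. Let $O=(Y,D,X)$, and let $F(O,t)$ have a bounded $t$-derivative that is uniformly Hölder with exponent $\min(s-1,1)$. Then
$$
\mathbb P_N[F(O,\tilde\theta'X)-F(O,T)]=\mathbb E[\partial_tF(O,T)X]'(\tilde\theta-\theta_0)+o_p(N^{-1/2}). \tag{A.2}
$$
Indeed, when $|\tilde\theta-\theta_0|\le MN^{-1/2}$, the remainder is at most $C\min(z,z^{\min(s,2)})$ with $z=MN^{-1/2}|X|$. Its mean is $o(N^{-1/2})$ by dominated convergence. The linear term obeys the law of large numbers with envelope $C|X|$. By Assumption 3(a), $\gamma_0'$ and $m_{\theta_0}'$ are bounded and Hölder with this exponent.

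Write $\tilde g$, $\tilde\pi$, $\tilde m$ and $\bar m$ for $\gamma_0$, $\Lambda\circ\gamma_0$, $m_{\theta_0}$ and $m_{\tilde\theta}$, each evaluated at $\tilde\theta'X$. Apply (A.2) to the log-likelihood and to $F=\{\Lambda(\gamma_0(t))-\pi\}^2$. In both cases the linear term vanishes, so
$$
\ell_N(g_0)-\ell_N(\tilde g)=o_p(N^{-1/2}),\qquad\|\tilde\pi-\pi\|_N^2=o_p(N^{-1/2}).
$$

For each possible value of $\tilde\theta$, Lemma 1(c) gives approximants to $\gamma_0$ and $m_{\theta_0}$ that depend only on the covariates. Call them $p$ and $q$ at the realized value. Their errors are at most $C\rho^{-s}=o(N^{-1/4})$. Hoeffding's inequality and a union bound over the $N^C$ directions show that $\mathbb P_N[V(\tilde g-p)]$ and $\mathbb P_N[V(\tilde m-q)]$ are $o_p(N^{-1/2})$. Consequently,
$$
\ell_N(\tilde g)-\ell_N(\hat g)\le\mathbb P_N[(D-\tilde\pi)(\tilde g-p)]+\tfrac18\|\tilde g-p\|_N^2=o_p(N^{-1/2}).
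$$
Lemma B.1(b) then gives $\|\hat\pi-\pi\|_N^2=o_p(N^{-1/2})$.

By (1), the numerator of $\hat\beta$ equals
$$
\mathbb P_N[(D-\tilde\pi)(Y-\tilde m)]+\mathbb P_N[(\tilde\pi-\hat\pi)(Y-\bar m)]+\mathbb P_N[(\tilde\pi-\hat\pi)(\bar m-\tilde m)]+\mathbb P_N[(D-\hat\pi)(\tilde m-q)].
$$
By (A.2), the first term is $\mathbb P_N[V\{Y-m_{\theta_0}(T)\}]-\Gamma'(\tilde\theta-\theta_0)+o_p(N^{-1/2})$. The other three terms are $o_p(N^{-1/2})$:

- For the second, apply Lemma B.1(c) with $Z=\theta'X$ to each of the $N^C$ directions.
- For the third, Bernstein's inequality and the same union bound give $\|\bar m-\tilde m\|_N^2\le C|\tilde\theta-\theta_0|+C\log N/N$ w.p.a.1. Then apply Cauchy–Schwarz.
- For the fourth, write $D-\hat\pi=V+(\pi-\hat\pi)$ and use the bounds above.

Together with (A.1), this proves the expansion. The last claim follows from $\rho\asymp k(k/N)^{1/\alpha}$.

(b) For $k\le\sqrt N$ we have $\bar\rho^{-2s}\ge c\min\{1,N^{-s(1-1/\alpha)}\}$ and $\varepsilon_N\le CN^{-1/2}\log N$. Since $s(1-1/\alpha)<1/2$, Theorem 2(b) with $j\asymp\bar\rho$ gives the result. ∎

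**Proof of Proposition 1.** On a training half, Theorem 2(a) bounds the squared sample error of $\hat\pi$ by $O_p(\delta_N)$. The squared sample error of a least squares fit is the squared approximation error plus the squared norm of the projected noise. By Lemma 1(b), this is $O_p(\rho^{-2s}+K/N)$ in each arm. Clipping does not increase these errors.

By (F1), on any $2N$ points the clipped classes have uniform $1/N$-covers of size $N^{CK}$. For such bounded classes, the population $L^2$ norm is uniformly at most twice the sample norm plus $O_p(\varepsilon_N^{1/2})$ (Györfi et al., 2002, Theorem 11.2). Using overlap, all three population errors are therefore $o_p(N^{-1/4})$. Under bounded outcomes and strict overlap, this rate suffices for efficiency of the cross-fitted estimator (Chernozhukov et al., 2018, Theorem 5.1). ∎

**Proof of Remark 1.** Replace $\Lambda$ by the identity and set $\ell_N(g)=-\mathbb P_N(D-g)^2/2$. Equation (1) and concavity are unchanged. Four points need checking.

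- Lemma B.1(b) and (c) hold w.p.a.1. The functions $g-\pi$ lie in a linear space of dimension $K+1$, and the noise projected on that space has squared norm $O_p(K/N)$.
- If $\ell_N(g)\ge-1$ and $t\ge4$, at most $N/t$ observations have $|g|>t$. This is the only property of the loss that Lemma 2 uses.
- In Theorem 2(b), take $\pi=1/2+g_0/4$, with $g_0$ as in that proof, and $Y=\pi(X)$. In parts (b) and (c), use $\|D-\hat\pi\|_N\le1$.
- In Theorem 1, choose $g_1$ to approximate $\pi$ in $L^2$. ∎

## Appendix B: Preliminary Results

We use the following known facts.

**(F1) Counting.** For $M\ge K+d$ pairs $(x_i,c_i)$, the vector $(1\{g(x_i)>c_i\})_{i\le M}$ takes at most $M^{CK}$ values as $g$ ranges over $\mathcal S_k$. This is Warren's bound (Anthony and Bartlett, 1999, Theorem 8.3), since $g(x)$ is a polynomial of degree at most $k+1$ in at most $K+d$ parameters.

The sets $\{g>t\}$, with $g\in\mathcal S_k$ and $t\in\mathbb R$, have VC dimension at most $CK$. This is standard for the full sieve. For the single-index sieve, $M$ points admit at most $CM^{2d}$ orderings by $\theta'x$, and membership changes at most $2k$ times along an ordering. This gives fewer than $2^M$ subsets when $M\ge Ck$. With $y=2D-1$, the sets $\{(x,y):-yg(x)>t\}$ therefore also have VC dimension at most $CK$.

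**(F2) Uniform laws.** Take $M$ independent draws and a class of sets of VC dimension at most $CK$. With probability at least $1-e^{-2Mu^2}$, all sample frequencies are within $C\sqrt{K/M}+u$ of their probabilities. If the class picks out at most $M^{CK}$ subsets of any $M$ points, the largest deviation is $O_p(\sqrt{K\log M/M})$. See Devroye and Lugosi (2001, Chapters 2–4).

**(F3) Remez inequality.** If $E$ occupies a fraction $\lambda$ of a convex body in $\mathbb R^d$ and $\deg p\le j$, then $|p|\le(4d/\lambda)^j\sup_E|p|$ on the body (Brudnyi and Ganzburg, 1973).

**(F4) Jackson and Chebyshev bounds.** For $j\ge s$, some polynomial of degree $j$ is within $C|h|_s(r/j)^s$ of $h$ on the ball of radius $r$. A polynomial of degree $j$ bounded by one on that ball is at most $(2|x|/r)^j$ in absolute value outside it (Timan, 1963, Chapters 2 and 5).

**(F5) Weighted density.** Let $W\ge1$ be even and continuous, grow faster than every power, and have $\log W(e^u)$ convex. Suppose that $\int\log W(t)/(1+t^2)\,dt=\infty$. Then for every bounded continuous $h$ and every $\epsilon>0$, some polynomial $p$ has $|h-p|\le\epsilon W$ on $\mathbb R$ (Carleson, 1951; Koosis, 1988, Chapter VI).

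**Lemma B.1.** *Let $X$ have a density, let Assumption 2 hold, and let $\mathbb EV^2$ be bounded away from zero.*

*(a) The maximizers in Section 3 exist w.p.a.1.*

*(b) W.p.a.1, every $g\in\mathcal S_k$ satisfies*
$$
\ell_N(g_0)-\ell_N(g)\ge\tfrac14\|\Lambda(g)-\pi\|_N^2-C\varepsilon_N.
$$

*(c) Let $Z=X$, or $Z=\theta'X$ for a fixed $\theta$. Let $\xi$ be a function of one observation with $|\xi|\le2$ and $\mathbb E[\xi\mid Z]=0$, and let $b(Z)\in[0,1]$ be fixed. With probability at least $1-2N^{-K}$, every $g\in\mathcal S_k$ that is a function of $Z$ satisfies*
$$
|\mathbb P_N[\xi\{\Lambda(g)-b\}]|\le\|\Lambda(g)-b\|_N^2+C\varepsilon_N.
$$

**Proof.** (a) A nonzero polynomial is nonzero almost everywhere, so $\Pr(yg(X)<0)\ge\mathbb E\min(\pi,1-\pi)\ge\mathbb EV^2$. By (F1) and (F2), w.p.a.1 every nonzero $g\in\mathcal S_k$ has $y_ig(X_i)<0$ for some $i$. By compactness, $\ell_N\to-\infty$ as the coefficients diverge, uniformly in $\theta$.

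(b) Condition on the covariates. Round $\Lambda(g(X_i))$ up to a multiple $u_i$ of $1/N$. By (F1), the vector $u$ takes at most $N^{CK}$ values.

Set $\bar p_i(1)=u_i$ and $\bar p_i(0)=1-u_i+1/N$. These dominate the probabilities of $D_i$ under $g$. With $p_i$ the true probabilities and $\pi_i=p_i(1)$,
$$
\mathbb E\sqrt{\frac{\bar p_i(D_i)}{p_i(D_i)}}=1+\frac1{2N}-\frac12\sum_{z=0,1}\Big(\sqrt{\bar p_i(z)}-\sqrt{p_i(z)}\Big)^2\le\exp\Big\{\frac1{2N}-\frac{(u_i-\pi_i)^2}8\Big\}.
$$
Multiply over $i$, and apply Markov's inequality and a union bound. W.p.a.1, for all $g$,
$$
N\{\ell_N(g)-\ell_N(g_0)\}\le-\tfrac14\sum_i(u_i-\pi_i)^2+CK\log N.
$$
Rounding changes the sum by $O(1)$.

(c) Condition on the $Z_i$ and put $w_i=u_i-b(Z_i)$. Hoeffding's lemma gives $\Pr(|\sum\xi_iw_i|>\sum w_i^2+t)\le2e^{-t/2}$. Take $t=CK\log N$ and apply a union bound. ∎

## Appendix C: Proofs of the Approximation Lemmas

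**Proof of Lemma 1.** We begin with (c), which is the simplest part.

(c) Take $|h|_s\le1$. Let $t_i=\theta'X_i$, and let $G$ be the geometric mean of the $k+1$ largest $|X_i|$. Convolve $h$ with a Schwartz kernel at scale $1/\omega$, whose Fourier transform is supported in $[-\omega,\omega]$ and equals one near zero. The result $h_\omega$ satisfies
$$
\|h-h_\omega\|_\infty\le C\omega^{-s},\qquad\|h_\omega^{(\lceil s\rceil)}\|_\infty\le C\omega^{\lceil s\rceil-s}.
$$
Bernstein's inequality for band-limited functions then gives $\|h_\omega^{(k+1)}\|_\infty\le C\omega^{k+1-s}$.

Let $p$ interpolate $h_\omega$ at the $k+1$ points $t_j$ of largest modulus, counted with multiplicity. At any other $t_i$ we have $|t_i-t_j|\le2|t_j|\le2|X_j|$. The interpolation remainder formula gives
$$
|h_\omega(t_i)-p(t_i)|\le\frac{C\omega^{k+1-s}(2G)^{k+1}}{(k+1)!}\le C\omega^{-s}\Big(\frac{2eG\omega}{k+1}\Big)^{k+1}.
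$$
With $\omega=(k+1)/(2eG)$, the total error is at most $C(G/k)^s$. This bound holds for every sample and every $\theta$.

Finally, $\log(G/R)\le K^{-1}\sum_i\log_+(|X_i|/R)$. By (2), $N\Pr(|X|>\lambda R)\le CK\lambda^{-a}$ for $\lambda\ge1$. The right side of the bound on $\log(G/R)$ thus has mean $O(1)$ and variance $O(1/K)$, so $G\le CR$ w.p.a.1.

(a) Put $R_1=AR$, where $A\ge1$ is chosen below. W.p.a.1 the sample is contained in a Poisson process of intensity $2Nf$, so it suffices to prove the claim for that process. Call its points with $|x|>R_1$ *outer*.

*Step 1: locating the outer points.* For $l\ge1$ let $r_l=2^lR_1$, and rescale the shell $r_l/2<|x|\le r_l$ by $1/r_l$. By (2), the rescaled intensity is at most
$$
\lambda_l=CA^{-a}2^{-la}k^d,
$$
with $C$ independent of $A$. First moment bounds show that, w.p.a.1:

- there are at most $k^{d+1}$ outer points;
- they lie in shells with $l\le C\log k$;
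- any two are at least $R_1k^{-3}$ apart, since the expected number of closer pairs is $O(k^{2d}k^{-3d})$.

*Step 2: splitting them into separated classes.* Fix a shell. Level $i$ of the dyadic partition of $[-1,1]^d$ has $2^{id}$ cubes. Let $J_l\ge0$ be the first level with $\lambda_l2^{(1-J_l)d}\le1$, so that each cube has expected count at most one. Then $2^{J_l}\le1+4\lambda_l^{1/d}$.

Give each point to its cube at level $J_l$. Each cube keeps up to $d+1$ of the points it receives and passes the rest to its parent. This is a recursion of the type studied by Derrida and Retaux (2014). If a cube receives $U$ points and passes on $U'$, then
$$
2^{U'}-1\le2^{-d-1}(2^U-1).
$$
At level $J_l$ we have $\mathbb E2^U\le e$, and hence $\mathbb E2^{U'}\le1+2^{-d}$. By independence of the $2^d$ children, the parent again has $\mathbb E2^U\le(1+2^{-d})^{2^d}\le e$. By induction, the root passes on more than $\log_2k$ points with probability at most $2/k$.

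Call the points passed on by the roots *leftovers*. Over all shells there are $O(\log^2k)$ of them w.p.a.1.

Split the points kept at level $i$ into at most $(d+1)2^d$ classes. Each class has at most one point per cube and uses only cubes whose coordinates have the same parities. It is then $2^{1-i}$-separated in the rescaled shell. There are $O(\log^2k)$ classes in all.

*Step 3: annihilating one class.* We use the standard fact that separated sets on a sphere admit bounded interpolation. If $\mathcal Z\subset S^d$ is $\delta$-separated, $\delta\le1$ and $z_0\in\mathcal Z$, there is a polynomial $w$ of degree at most $C/\delta$ with $w(z_0)=1$, $w=0$ on the rest of $\mathcal Z$, and $|w|\le C$ on $S^d$.

To verify this, define a polynomial $H$ of degree at most $dM$ by
$$
H(\cos\vartheta)=\Big\{\frac{\sin(M\vartheta/2)}{M\sin(\vartheta/2)}\Big\}^{2d}.
$$
It satisfies $H(1)=1$ and $0\le H(z'\zeta)\le\min\{1,(M|z-\zeta|/2)^{-2d}\}$. A ball of radius $t\delta$, $t\ge1$, contains at most $Ct^d$ points of $\mathcal Z$. For $M$ a large multiple of $1/\delta$, the matrix $(H(z'\zeta))_{z,\zeta\in\mathcal Z}$ therefore has off-diagonal row sums at most $1/2$. The interpolation problem is then solved by $w(z)=\sum_\zeta c_\zeta H(z'\zeta)$ with $|c_\zeta|\le2$, and the same packing bound gives $|w|\le C$.

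Now fix a target $X_j$ with $|X_j|>2R_1$, and a class from shell $l$ and level $i$. Map both to $S^d$ by $x\mapsto\sigma(x/r_l)$, where
$$
\sigma(x)=\frac{(2x,\,1-|x|^2)}{1+|x|^2}.
$$
The map $\sigma$ does not decrease distances on the unit ball. At most one point of the class therefore lands at distance less than $2^{-i}$ from the image of $X_j$. Move that point to the leftovers.

Apply the fact with $\delta=2^{-i}$ to the remaining points and the target. Then
$$
W(x)=(1+|x|^2/r_l^2)^{\deg w}\,w(\sigma(x/r_l))
$$
is a polynomial of degree at most $2\deg w\le C2^i$. It vanishes on the remaining points of the class, is at least one at $X_j$, and is bounded by $C2^{\deg w}$ on $|x|\le R_1$.

*Step 4: multiplying.* For each leftover $X_i\ne X_j$, take the affine function $(x-X_i)'(X_j-X_i)/|X_j-X_i|^2$. It vanishes at $X_i$, equals one at $X_j$, and by Step 1 is bounded by $k^C$ on $|x|\le R_1$.

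The sum of $\deg w$ over all classes is at most
$$
C\sum_l2^{J_l}\le CA^{-a/d}k+C\log k.
$$
Fix $A$ so that this is at most $k/20$ for large $k$. Multiply all the factors and normalize the value at $X_j$ to one. For large $k$ the product has degree at most $k/8$ and vanishes at every other outer point. On $|x|\le R_1$ it is bounded by $2^{k/20}e^{C\log^3k}\le2^{k/8}$.

Multiply once more by $(x'X_j/|X_j|^2)^{\lceil k/2\rceil}$ to obtain $q_j$. On $|x|\le R_1$,
$$
|q_j(x)|\le2^{k/8}(R_1/|X_j|)^{k/2}\le(R_1/|X_j|)^{k/4}.
$$

(b) Take $|h|_s\le1$. After subtracting a Taylor polynomial, we may assume $|h(x)|\le C|x|^s$. By (F4), some $p_0$ of degree $\lfloor k/8\rfloor$ is within $C\rho^{-s}$ of $h$ on $|x|\le2R_1$. Outside that ball, (F4) gives $|h-p_0|\le CR^s(|x|/R_1)^{k/8}$. Put
$$
p=p_0+\sum_{j:\,|X_j|>2R_1}(h-p_0)(X_j)\,q_j .
$$
Then $p=h$ at sample points beyond $2R_1$, and $p=p_0$ at those between $R_1$ and $2R_1$. On $|x|\le R_1$,
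$$
|p-p_0|\le Ck^{d+1}R^s2^{-k/8}\le C\rho^{-s}.\qquad∎
$$

**Proof of Lemma 2.** Let $A_0\ge4$ be a large constant, and let $R_2$ be a power of two between $R/(2A_0)$ and $R/A_0$. The radius $r$ will range over $1,2,4,\dots,R_2$. Let $S_1$ be the unit ball and $S_r=\{r/2<|x|\le r\}$ for $r\ge2$. Put $t_r=A_0e^{Q(r)}$, and let $\epsilon_r(g)$ be the fraction of the volume of $S_r$ on which $|g|>t_r$.

*Step 1: from the sample to Lebesgue measure.* Because $|g_0|\le1$, the law of $(X,y)$ dominates $c\,n(r)/N$ times the uniform law on $S_r\times\{-1,1\}$. By thinning, the sample contains at least $c'n(r)$ independent draws from this uniform law, except with probability $e^{-cn(r)}$.

Under the uniform law, the event $\{-yg(x)>t_r\}$ has probability $\epsilon_r(g)/2$. Each observation in this event has loss greater than $t_r$. If $\ell_N(g)\ge-1$, there are thus at most $N/t_r$ such observations.

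Apply (F2) with $u=(K/n(r))^{1/4}$. Except with probability $2\exp\{-c\sqrt{Kn(r)}\}$, all such $g$ satisfy
$$
\epsilon_r(g)\le\frac{C}{A_0r^d}+C\Big(\frac K{n(r)}\Big)^{1/4}.
$$
By (2), $K/n(r)\le(r/R)^a$ for $r\ge r_0$. For the finitely many $r<r_0$, $K/n(r)\to0$. The exceptional probabilities therefore sum to $o(1)$. Moreover, $\sum_r\epsilon_r(g)$ is smaller than any prescribed constant once $A_0$ and $N$ are large.

*Step 2: restriction to lines.* For a unit vector $v$, let $E_r(v)=\{t\in\mathbb R:tv\in S_r,\ |g(tv)|>t_r\}$. In polar coordinates, the average of $|E_r(v)|/r$ over $v$ is at most $C\epsilon_r$ for $r\ge2$, and at most $C\epsilon_1^{1/d}$ for $r=1$. Fix $A_0$ large. By Markov's inequality, at least half of all directions then satisfy
$$
\sum_r|E_r(v)|/r\le1/8. \tag{C.1}
$$

*Step 3: growth along a good line.* Fix such a direction $v$, and put
$$
q(t)=g(tv),\qquad\mathcal I=\int_{\mathbb R}\frac{\log_+|q(t)|}{1+t^2}\,dt<\infty.
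$$
We claim that, for every $b\ge1$,
$$
\log|q(z)|\le b\,\mathcal I\qquad(z\in\mathbb C,\ |z|\le b). \tag{C.2}
$$
To see this, reflect the zeros of $q$ into the closed lower half-plane to obtain $q^*$. Then $|q^*|=|q|$ on $\mathbb R$, and factor by factor $|q(z)|\le|q^*(x+ib)|$ with $x=\operatorname{Re}z$. The number $\log|q^*(x+ib)|$ is the Poisson integral of $\log|q|$. Since $t^2+b^2\le3\{(t-x)^2+b^2\}$, the Poisson kernel is at most $b/(1+t^2)$. This proves (C.2).

We now bound $\mathcal I$ shell by shell. Off $E_r(v)$ we have $|q|\le t_r$, and on $E_r(v)$ we use (C.2) with $b=r$. The shell $S_r$ thus contributes at most
$$
\frac{4\log t_r}{r}+\frac{4|E_r(v)|}{r}\,\mathcal I.
$$

For $|t|>R_2$, note from (C.1) that $|q|\le t_{R_2}$ on a subset of $[R_2/2,R_2]$ of length at least $3R_2/8$. Applying (F3) on $[-|t|,|t|]$ gives $|q(t)|\le t_{R_2}(C|t|/R_2)^k$. This range contributes at most $C(k+\log t_{R_2})/R_2$.

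Summing these contributions and using (C.1),
$$
\mathcal I\le\frac{\mathcal I}2+C\sum_r\frac{\log A_0+Q(r)}r+\frac{Ck}{R_2}.
$$
Since $Q$ is nondecreasing and $2R_2\le R$, we have $\sum_rQ(r)/r\le2I(R)$. Therefore $\mathcal I\le C\bar\rho$.

*Step 4: the homogeneous parts.* The coefficient of $t^j$ in $q$ is $g_{(j)}(v)$. Cauchy's estimate and (C.2) with $b=16d$ give
$$
|g_{(j)}(v)|\le e^{C\bar\rho}(16d)^{-j}
$$
for every good direction $v$. By homogeneity, this bound holds on at least half of the unit ball. Applying (F3) with $\lambda=1/2$ yields $\sup_{|x|\le1}|g_{(j)}(x)|\le e^{C\bar\rho}2^{-j}$. ∎
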